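# Dimension-Free Convergence Control by Expected Stein Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box importance sampling weights particles by minimizing a kernelized Stein discrepancy, which is an expected kernel that can be computed without normalizing the target. The method is justified only if a small discrepancy forces accurate marginals. In this work, we determine when this holds uniformly in the dimension, for discrete pairwise models with bounded total interaction per variable. We construct an explicit kernel and show that it is universal: if any bounded kernels give dimension-free control of local marginals, then so does ours. This happens exactly when Gibbs sampling estimates those marginals, from every initial state, in a dimension-free number of sweeps. For Ising models of bounded degree, control holds precisely up to the tree uniqueness threshold. Strictly below it, the error is at most a fixed power of the discrepancy, with constants independent of dimension and degree. In contrast, all kernels that depend only on the Hamming distance fail, even on weakly coupled forests. As a consequence, we obtain dimension-free guarantees for black-box importance sampling and its collapsed variant.

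## 1 Introduction

Stein discrepancies compare a sample with a distribution that is known only up to a constant. With test functions from a reproducing kernel Hilbert space (RKHS), the squared discrepancy is an expected kernel. It is used to assess samplers [Gorham and Mackey, 2017], to test goodness of fit [Yang et al., 2018], and to weight particles of unknown origin [Liu and Lee, 2017].

Li et al. [2021] showed how to compute expected kernels exactly on probabilistic circuits (PCs). From this they derived collapsed black-box importance sampling for discrete graphical models, and evaluated it by its average marginal error. Their work leaves open what the computed discrepancy certifies. Their convergence bound contains the RKHS norm of the test function, whose growth with the dimension is not estimated. We show that for the Hamming kernel they use, no fixed power of the dimension bounds this norm.

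In this paper, we characterize when a Stein discrepancy certifies marginals in high dimension. We introduce the *branching kernel*, which is the probability that two configurations agree along a branching random walk on the interaction graph. We prove three results about it.

1. **Characterization.** Consider any family of pairwise models of bounded width. The branching kernel gives dimension-free control if and only if some bounded kernels do. This holds if and only if the time-averaged Gibbs sampler converges locally at a dimension-free rate (Theorem 4.1).
2. **Sharp threshold.** For Ising models of degree at most $\Delta$ with couplings of size at most $\beta$, control holds if and only if $(\Delta-1)\tanh\beta\le1$. When the inequality is strict, the control is polynomial (Theorem 4.5 and Corollary 4.6).
3. **Black-box guarantee.** Whenever control holds, the Stein weights on an arbitrary set of particles are accurate provided that some weights on that set are sufficiently accurate (Theorem 5.1).

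Proofs that are not given in the main text appear in the Appendix.

## 2 Convergence Control

We consider $n$ variables with values in $\mathbb Z_Q$. We write $q_S$ for the marginal of a distribution $q$ on $S\subseteq[n]$, and $\mathrm{TV}$ for total variation distance.

**Definition 2.1 (Model).** A *model of width* $W\ge1$ consists of a symmetric stochastic $n\times n$ matrix $A$ and a distribution
$$p(x)\propto\exp\Big(\sum_i\theta_i(x_i)+\sum_{i<j}\theta_{ij}(x_i,x_j)\Big),\qquad |\theta_i|\le W,\quad|\theta_{ij}|\le WA_{ij}.$$
We set $\theta_{ji}(b,a)=\theta_{ij}(a,b)$ and $\theta_{ii}=0$. A *family* is a set of models with common $Q$ and $W$, and with arbitrary $n$.

If $\sum_j\|\theta_{ij}\|_\infty\le W$ for every $i$, one can take $A_{ij}=\|\theta_{ij}\|_\infty/W$ and put the remaining mass on the diagonal. No degree bound is assumed.

Let $\neg_ix$ add one to coordinate $i$. The Stein operators of Yang et al. [2018] are
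$$\mathcal T_ig(x)=g(\neg_i^{-1}x)-\frac{p(\neg_ix)}{p(x)}\,g(x).$$
The function $\mathcal T_ig$ has mean zero under $p(\cdot\mid x_{-i})$. Moreover, $|\mathcal T_ig|\le B\|g\|_\infty$, where $B=1+e^{4W}$.

**Definition 2.2 (Stein Discrepancy).** Let $\kappa=(\kappa_1,\dots,\kappa_n)$ be positive semidefinite kernels that are *normalized*, meaning that $\kappa_i(x,x)\le1$. Define
$$\mathbb D_\kappa(q)^2=\frac1n\sum_i\ \sup_{\|g\|_{\kappa_i}\le1}\big(\mathbb E_q\mathcal T_ig\big)^2=\mathbb E_{x,y\sim q}\Big[\frac1n\sum_i\mathcal T_i^x\mathcal T_i^y\kappa_i(x,y)\Big].$$
Define $\mathbb D_\infty$ by taking the suprema over all $g$ with $|g|\le1$ instead.

We have $\mathbb D_\kappa\le\mathbb D_\infty\le B$. When all $\kappa_i$ coincide, $\sqrt n\,\mathbb D_\kappa$ is the kernelized discrete Stein discrepancy (KDSD) used by Li et al. [2021]. In our scaling, $N$ exact independent samples satisfy $\mathbb E\,\mathbb D_\kappa^2\le B^2/N$ in every dimension.

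A set of subexponentially many points cannot approximate $p$ in total variation, so we measure accuracy on small sets of variables. A *random labelling* of a finite tree $\tau$ is a map $\sigma$ from its vertices to $[n]$, drawn with probability
$$\frac1n\prod_{ab\in E(\tau)}A_{\sigma(a)\sigma(b)}.\tag{1}$$
Equivalently, any chosen root receives a uniform label, and each child is drawn from the row of $A$ indexed by its parent's label. Every label is marginally uniform. We write $S(\sigma)$ for the set of labels.

The *random tree* is the ordered Galton–Watson tree in which a vertex has $r$ children with probability $\frac23\,3^{-r}$. Each ordered tree on $m$ vertices has probability $3(2/9)^m$, and there are at most $4^{m-1}$ such trees. The mean number of children is $1/2$. Hence
$$\mathbb E|\tau|=2,\qquad \Pr[|\tau|>m]\le6(8/9)^m.\tag{2}$$

**Definition 2.3 (Local Error).** For a fixed tree $\tau$, let $\mathrm{err}_\tau(q)=\mathbb E_\sigma\mathrm{TV}(q_{S(\sigma)},p_{S(\sigma)})$. Averaging also over the random tree, let
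$$\mathrm{dist}(q,q')=\mathbb E_{\tau,\sigma}\mathrm{TV}(q_{S(\sigma)},q'_{S(\sigma)}),\qquad\mathrm{err}(q)=\mathrm{dist}(q,p).$$

The local error is at least the average single-variable error $\frac1n\sum_i\mathrm{TV}(q_i,p_i)$. It also bounds the errors of joint marginals along edges and larger trees, because $\mathrm{err}_\tau\le(9/2)^{|\tau|}\mathrm{err}$.

**Definition 2.4 (Control).** A discrepancy *controls* a family if for every $\varepsilon>0$ there is an $\eta>0$ with the following property. For every model in the family and every distribution $q$, discrepancy at most $\eta$ implies $\mathrm{err}(q)\le\varepsilon$.

Here $q$ is arbitrary, so the definition covers weighted, collapsed and adversarially chosen samples. The next theorem shows that the usual kernels fail to give control, even if polynomial factors in $n$ are allowed.

**Theorem 2.5.** *Fix $\beta\in(0,1/2]$ and an integer $d\ge1$. There are constants $\varepsilon,C>0$ such that the following holds for every $n$ divisible by $2d+2$. There is a zero-field Ising model on a forest with couplings satisfying $\sum_j|J_{ij}|\le\beta$, and a distribution $q$, such that*
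$$\frac1n\sum_i\mathrm{TV}(q_i,p_i)\ge\varepsilon\qquad\text{and}\qquad\mathbb D_\kappa(q)^2\le Cn^{-d}$$
*for all normalized kernels that depend only on the Hamming distance.*

This covers the exponentiated Hamming, Gaussian and inverse multiquadric kernels at every bandwidth. It excludes any bound of the form $\mathrm{err}\le n^{c}\,\mathbb D_\kappa^\alpha$ with fixed $c,\alpha>0$ on these models.

## 3 Kernel Representation

**Definition 3.1 (Branching Kernel).** Draw the random tree, and draw its labelling conditioned on the root having label $i$. Set
$$k_i(x,y)=\Pr\big[x_{S(\sigma)}=y_{S(\sigma)}\big].$$
We write $\mathbb D$ for the discrepancy with these kernels.

Each $k_i$ is a mixture of products of Kronecker deltas, so it is positive semidefinite and normalized. It depends on the model only through $A$. Conditioning on the children of the root gives
$$k_i=\mathbf 1[x_i=y_i]\sum_{r\ge0}\frac23\Big(\frac13\sum_jA_{ij}k_j\Big)^r=\frac{2\cdot\mathbf 1[x_i=y_i]}{3-\sum_jA_{ij}k_j}.\tag{3}$$
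The right-hand side is a contraction of $[0,1]^n$ with factor $1/2$ in the maximum norm. Thus $O(\log(1/\eta))$ multiplications by $A$ evaluate all $n$ kernels to accuracy $\eta$. Truncating both the series and the iteration gives a kernel circuit with positive weights.

**Remark.** The unmodified KDSD with the single kernel $\bar k=\frac1n\sum_ik_i$ is at least $\mathbb D$, because $\bar k-k_i/n$ is positive semidefinite. Our bounds on the local error in terms of $\mathbb D$ therefore apply to that KDSD too.

**Properties of the Kernel.** For a signed measure $\rho$, the squared supremum of $\rho(g)$ over the unit ball of a kernel $k$ is $\rho^\top k\rho$. Consequently,
$$\mathbb D(q)^2=\mathbb E_{\tau,\sigma}\sum_u\Big(\mathbb E_q\,\mathcal T_{\sigma(\mathrm{root})}\mathbf 1[x_{S(\sigma)}=u]\Big)^2.\tag{4}$$
For $i\in S$, define the *residual*
$$R(i,S)=\sum_u\big|\mathbb E_q\mathcal T_i\mathbf 1[x_S=u]\big|.$$
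It equals the supremum of $|\mathbb E_q\mathcal T_ig|$ over functions $g$ of $x_S$ with $|g|\le1$. In particular, $R(i,S)\le B$.

**Lemma 3.2.** *Let $C_0=3\sqrt Q$. For every tree $\tau$ on $m$ vertices and every vertex $a$ of $\tau$,*
$$\mathbb E_\sigma R(\sigma(a),S(\sigma))\le C_0^m\,\mathbb D(q).$$

*Proof.* The law (1) does not depend on a root. Root $\tau$ at $a$ and order it arbitrarily. This ordered tree has probability at least $(2/9)^m$ in (4). By Cauchy–Schwarz, $R^2$ is at most $Q^m$ times the inner sum in (4). Hence $(\mathbb E_\sigma R)^2\le(9Q/2)^m\,\mathbb D^2$. ∎

A local field may involve all $n$ variables. The following standard Poisson estimator [Beskos et al., 2006] replaces it by a few random ones. A *Poisson list at $i$* is a list $\Lambda$ of $\mathrm{Poisson}(4W)$ many independent draws from row $i$ of $A$. If $|u_j|\le2WA_{ij}$ for all $j$, then
$$\exp\Big(\sum_ju_j\Big)=e^{2W}\,\mathbb E_\Lambda\prod_{j\in\Lambda}\Big(\frac12+\frac{u_j}{4WA_{ij}}\Big).\tag{5}$$
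This follows from the generating function of the Poisson distribution. Every factor in the product lies in $[0,1]$.

Given a labelled tree, call $g$ *simple* if
$$g(x)=g_0(x_{S(\sigma)})\prod_{b\in\tau}\exp\Big(\sum_ju_{b,j}(x_j)\Big),\qquad|g_0|\le1,\quad|u_{b,j}|\le2WA_{\sigma(b)j}.$$

**Lemma 3.3.** *Let $C_1=C_0e^{4WC_0}$. For every tree on $m$ vertices and every vertex $a$,*
$$\mathbb E_\sigma\sup_{g\text{ simple}}|\mathbb E_q\mathcal T_{\sigma(a)}g|\le C_1^m\,\mathbb D(q).$$

*Proof.* Attach an independent Poisson list to each vertex, as new leaves. By (5), the supremum is at most $e^{2Wm}$ times the expected residual on the enlarged label set. Given the list lengths, the enlarged labelling has law (1). The number $Z$ of new leaves is $\mathrm{Poisson}(4Wm)$. Lemma 3.2 therefore gives the bound $e^{2Wm}\,\mathbb E[C_0^{m+Z}]\,\mathbb D\le C_1^m\mathbb D$. ∎

The same estimator shows that accurate samples always have small discrepancy.

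**Proposition 3.4.** *In every model, $\mathbb D(q)^2\le2B^2e^{14W}\,\mathrm{err}(q)$.*

*Proof.* Let $g$ be a function of $x_S$ with $|g|\le1$, and let $i\in S$. Apply (5) to the pairwise part of $p(\neg_ix)/p(x)$. This writes $\mathcal T_ig$ as an average of functions of $x_{S\cup\Lambda}$ that are bounded by $B$. Since $\mathbb E_p\mathcal T_ig=0$,
$$R(i,S)\le2B\,\mathbb E_\Lambda\mathrm{TV}(q_{S\cup\Lambda},p_{S\cup\Lambda}).$$
By (4), $\mathbb D^2\le\mathbb ER^2\le B\,\mathbb ER$. Appending $\ell$ leaves to the root is injective on ordered trees, and it multiplies their probabilities by $(2/9)^\ell$. Thus
$$\mathbb D^2\le2B^2\,\mathbb E\big[(9/2)^{|\Lambda|}\big]\,\mathrm{err}(q)=2B^2e^{14W}\mathrm{err}(q).\qquad∎$$

## 4 Dimension-Free Control

We now determine when Proposition 3.4 has a converse. Let $P_i$ resample $x_i$ from $p(\cdot\mid x_{-i})$. The continuous-time Gibbs sampler has generator $L=\sum_i(P_i-I)$, so one unit of time corresponds to one sweep. For an initial distribution $q$, write
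$$q_t=qe^{tL},\qquad\bar q_T=\frac1T\int_0^Tq_t\,dt.$$

Our main result is the following.

**Theorem 4.1.** *For every family, the following are equivalent.*

1. *The branching discrepancy $\mathbb D$ controls the family.*
2. *$\mathbb D_\kappa$ controls the family for some normalized kernels, which may depend arbitrarily on the model.*
3. *$\mathbb D_\infty$ controls the family.*
4. *$\mathrm{err}(\bar q_T)\to0$ as $T\to\infty$, uniformly over the family and over initial distributions.*

Thus no learned or target-specific kernel, however expensive, controls a family that the recursion (3) does not.

The proof rests on two propositions. The first says that the Gibbs sampler makes every Stein discrepancy small, whether or not it mixes.

**Proposition 4.2.** *Let $I(t)=\mathrm{KL}(q_t\|p)$. For every model, every initial distribution and all $t,T>0$,*
$$\sum_i\mathrm{TV}(q_t,q_tP_i)^2\le-\tfrac12I'(t),\qquad\mathbb D_\infty(\bar q_T)^2\le\frac{2B^2(\log Q+3W)}T.\tag{6}$$

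The second says that the sampler barely changes the local marginals of a distribution whose branching discrepancy is small.

**Proposition 4.3.** *For every $T$ there is a nondecreasing function $\omega_T$, depending only on $T,Q,W$ and tending to zero at zero, such that*
$$\mathrm{dist}(q_t,q)\le\omega_T(\mathbb D(q))\qquad\text{for all }t\le T.$$

*Proof.* [**Theorem 4.1**] Statement 1 implies statement 2. Statement 2 implies statement 3 because $\mathbb D_\kappa\le\mathbb D_\infty$. Statement 3 implies statement 4 by Proposition 4.2. Finally, convexity and Proposition 4.3 give
$$\mathrm{err}(q)\le\mathrm{dist}(q,\bar q_T)+\mathrm{err}(\bar q_T)\le\omega_T(\mathbb D(q))+\mathrm{err}(\bar q_T).$$
Under statement 4, choose $T$ so that the last term is at most $\varepsilon/2$ throughout the family. Then choose $\eta$ with $\omega_T(\eta)\le\varepsilon/2$. This proves statement 1. ∎

Known mixing results now yield convergence control.

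**Corollary 4.4.** *Suppose there is a $c>0$ such that $\mathrm{KL}(q_t\|p)\le e^{-ct}\,\mathrm{KL}(q\|p)$ for all $q$ and $t$, throughout a family. Then $\mathbb D$ controls the family.*

*Proof.* Only updates at sites of $S$ change the marginal on $S$. Each label is uniform and $\mathbb E|\tau|=2$. By (6) and Cauchy–Schwarz,
$$\mathrm{dist}(q_t,q_{t+1})\le\int_t^{t+1}\frac2n\sum_i\mathrm{TV}(q_u,q_uP_i)\,du\le\sqrt{2I(t)/n}.$$
Sum this over $t,t+1,\dots$, using $q_u\to p$ and the bound $I(0)\le n(\log Q+3W)$ from the proof of Proposition 4.2. We obtain $\mathrm{err}(q_t)=O(e^{-ct/2})$, uniformly over the family. Statement 4 follows by convexity. ∎

The hypothesis holds for spectrally independent models of bounded degree [Chen et al., 2021]. It also holds for Ising models whose coupling matrix has its spectrum in an interval of length $1-\delta$ [Anari et al., 2022].

Theorem 4.1 is qualitative. For Ising models, a different argument gives a polynomial rate. Here $x\in\{\pm1\}^n$, $\theta_i=h_ix_i$ and $\theta_{ij}=J_{ij}x_ix_j$. For a walk $\gamma=(v_0,\dots,v_K)$, put $|\gamma|=K$ and $t_\gamma=\prod_{l=1}^K\tanh|J_{v_{l-1}v_l}|$.

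**Theorem 4.5.** *Let $\delta\in(0,1)$, and let an Ising model of width $W$ satisfy*
$$\frac1n\sum_{\gamma\text{ self-avoiding},\ |\gamma|=K}t_\gamma\le\Gamma(1-\delta)^K\qquad\text{for all }K\ge0.\tag{7}$$
*Then every distribution $q$ satisfies*
$$\mathrm{err}(q)\le C\,\mathbb D(q)^\alpha.$$
*Here $C$ depends only on $W,\Gamma,\delta$, and $\alpha=c_0\delta/W$ for a universal constant $c_0\in(0,1)$.*

Condition (7) follows from Dobrushin's condition $\sum_j\tanh|J_{ij}|\le1-\delta$, whatever the degrees. In particular, the theorem applies with the same constants to all the models of Theorem 2.5.

The idea of the proof is to run the self-avoiding-walk recursion of Weitz [2006] on $q$, although $q$ need not be a graphical model. Each step of that recursion follows from a single Stein identity. Its test function is simple, so Lemma 3.3 bounds the average amount by which the step fails.

Let $\mathcal I(\Delta,\beta)$ be the family of Ising models on graphs of maximum degree at most $\Delta\ge3$, with $|J_{ij}|\le\beta$ and $|h_i|\le W$. We take $A_{ij}=1/\Delta$ on edges, with the remaining mass on the diagonal, and fix $W\ge\max(1,\Delta\beta)$.

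**Corollary 4.6.** *Let $\lambda=(\Delta-1)\tanh\beta>0$.*

- *If $\lambda<1$, then $\mathrm{err}\le C\,\mathbb D^\alpha$ on $\mathcal I(\Delta,\beta)$, where $C$ and $\alpha$ depend only on $\lambda$ and $W$.*
- *If $\lambda=1$, then $\mathbb D$ controls $\mathcal I(\Delta,\beta)$.*
- *If $\lambda>1$, then no choice of normalized kernels controls $\mathcal I(\Delta,\beta)$.*

When $\lambda\le1$ we have $\Delta\beta<2$, so $W$ need not grow with the degree.

## 5 Convergence Control in Action

### 5.1 Black-Box Importance Sampling

Let $q^{(1)},\dots,q^{(N)}$ be arbitrary distributions, which we call particles. They may be point masses. They may also be collapsed samples $\delta_{x_{\mathbf s}}\otimes p(\cdot\mid x_{\mathbf s})$, where $\mathbf s\subseteq[n]$ is the sampled set. For a probability vector $w$, let $q_w=\sum_\ell w_\ell q^{(\ell)}$. Black-box importance sampling solves the convex quadratic program
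$$w^*\in\arg\min_w\mathbb D(q_w)^2.$$

**Theorem 5.1.** *Consider a family that satisfies the conditions of Theorem 4.1, and let $\varepsilon>0$.*

1. *There is an $\eta>0$, independent of $n$ and $N$, such that for all particles, $\min_w\mathrm{err}(q_w)\le\eta$ implies $\mathrm{err}(q_{w^*})\le\varepsilon$.*
2. *Suppose the particles are collapsed samples, with the $x_{\mathbf s}$ drawn independently from an unknown positive proposal $\pi$. Let $\chi=\mathbb E_\pi(p_{\mathbf s}/\pi)^2$. There is an $N_0$, depending only on the family and $\varepsilon$, such that $N\ge\chi N_0$ implies $\mathbb E\,\mathrm{err}(q_{w^*})\le\varepsilon$.*

*Under the assumptions of Theorem 4.5, the respective bounds are*
$$\mathrm{err}(q_{w^*})\le C'\min_w\mathrm{err}(q_w)^{\alpha/2},\qquad\mathbb E\,\mathrm{err}(q_{w^*})\le C'(\chi/N)^{\alpha/2},$$
*where $C'$ depends only on $W,\Gamma,\delta$.*

*Proof.* By Proposition 3.4, $\mathbb D(q_{w^*})^2\le2B^2e^{14W}\mathrm{err}(q_w)$ for every $w$. This proves the first claim and its quantitative form.

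For the second claim, write $\mathbb D(q)=\|\xi(q)\|$, where $\xi$ is a linear map into a Hilbert space. Put
$$v_\ell=\frac{p_{\mathbf s}(x^{(\ell)}_{\mathbf s})}{\pi(x^{(\ell)}_{\mathbf s})},\qquad V=\frac1N\sum_\ell v_\ell,\qquad X=\frac1N\sum_\ell v_\ell\,\xi(q^{(\ell)}).$$
The summands of $X$ are independent with mean $\xi(p)=0$, so $\mathbb E\|X\|^2\le B^2\chi/N$. Also $\mathbb E(V-1)^2\le\chi/N$. The weights $w\propto v$ satisfy $\xi(q_w)=X+(1-V)\xi(q_w)$. Therefore
$$\mathbb E\,\mathbb D(q_{w^*})\le\mathbb E\|X\|+B\,\mathbb E|V-1|\le2B\sqrt{\chi/N}.$$
The second claim follows from Markov's inequality, and its quantitative form from Jensen's inequality. ∎

Taking $\mathbf s=[n]$ gives ordinary particles. Marginalizing a proposal cannot increase $\chi$, so collapsing more variables can only improve the bound.

### 5.2 Computing the Weights on Circuits

Suppose each particle is a smooth and decomposable PC. By (4), the Gram matrix of the quadratic program has entries
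$$\mathbb E_{\tau,\sigma}\sum_u\rho_\ell(u)\rho_{\ell'}(u),\qquad\rho_\ell(u)=\mathbb E_{q^{(\ell)}}\mathcal T_{\sigma(\mathrm{root})}\mathbf 1[x_{S(\sigma)}=u].$$
The indicator fixes the root variable. Hence the integrand of $\rho_\ell(u)$ is a difference of two fully factorized functions, and two feedforward passes compute its expectation.

The sum over $u$ has absolute value at most $B^2$. By (2), trees with more than $O(\log(B/\eta))$ vertices contribute at most $\eta$ to any entry, and we replace their contribution by zero. By Hoeffding's inequality, $O(B^4\eta^{-2}\log(2N/\zeta))$ sampled labelled trees then estimate all entries within $2\eta$, with probability at least $1-\zeta$.

The estimated matrix is positive semidefinite, and its minimizer on the simplex is within $4\eta$ of optimal for $\mathbb D^2$. For fixed $Q$ and $W$, the computation is polynomial in $n$, $N$, $1/\eta$ and the circuit sizes. The circuits need not be deterministic or compatible with each other.

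## 6 Related Work

Gorham and Mackey [2017] initiated the study of convergence control for kernel Stein discrepancies, in fixed dimension; Liu et al. [2026] survey the area. Hodgkinson et al. [2020] prove consistency results for Stein importance sampling. Srinivasan et al. [2026] define a discrepancy on binary spaces through full conditionals, show that it is separating, and relate it to mixed moments. Coordinate-wise kernels adapted to a graph come from Wang et al. [2018] and Zhuo et al. [2018]. Wenliang and Kanagawa [2020] describe the blindness of score-based methods to isolated modes. To our knowledge, neither a universal kernel nor a necessary and sufficient condition for dimension-free control was known.

That fast convergence of a Markov process yields Stein bounds is the principle behind the generator method [Gorham et al., 2019]. Bresler and Nagaraj [2019] and Reinert and Ross [2019] apply it to Gibbs samplers. Their bounds compare the full conditionals of two distributions, and such a comparison is uninformative for a small set of points. Proposition 4.2 is the free-energy argument of Holley [1971], used in finite systems by Liu et al. [2024]. Proposition 4.3 adapts the graphical construction of spin systems [Liggett, 1985]. Our local error is modelled on the local convergence of Montanari et al. [2012].

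The recursion in Theorem 4.5 is due to Weitz [2006]; see Zhang et al. [2011] for its contraction in the Ising case. Local linear constraints have been used to certify marginals in approximate counting [Moitra, 2019, Chen et al., 2025] and in the lattice bootstrap [Cho and Sun, 2023]. Yin and Zhang [2026] give deterministic counting algorithms below the uniqueness threshold whose exponents do not depend on the degree. We do not enlarge the range in which marginals can be computed. Our results concern what one fixed expected kernel certifies about an arbitrary sample.

## 7 Conclusion

On pairwise models of bounded width, one explicit kernel gives dimension-free convergence control whenever any bounded kernel does. On bounded-degree Ising models, the boundary is the uniqueness threshold. The results are theoretical, and the exponent in Theorem 4.5 is small and not optimized. We leave open hard constraints, continuous variables, and a polynomial rate under the hypothesis of Corollary 4.4.

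## Appendix: Proofs

### Proof of Theorem 2.5

**One star.** Take a center $x_0$ and $m=2d+1$ leaves $y_1,\dots,y_m$, with coupling $J=\beta/m$ on each edge. Let $p_\pm$ be the law of $y$ given $x_0=\pm1$, and put $r(y)=\exp(2J\sum_jy_j)$. For signed measures on the leaves, write $\mu\simeq\mu'$ if they agree on all polynomials of degree at most $d$.

We claim that there are exchangeable signed measures $\nu_\pm$ with
$$\nu_+\simeq p_+,\qquad r^{-1}\nu_+\simeq-p_-,\qquad\nu_-\simeq-p_-,\qquad r\nu_-\simeq p_+.\tag{8}$$
Let $z\in\{0,\dots,2d+1\}$ count the positive leaves. By symmetrization, two exchangeable measures satisfy $\simeq$ exactly when they agree on $1,z,\dots,z^d$. So the conditions on each of $\nu_+$ and $\nu_-$ prescribe the integrals of $z^l$ and $a^zz^l$ for $0\le l\le d$, where $a=e^{-4J}$ or $a=e^{4J}$ respectively.

These $2d+2$ sequences form a basis of solutions of the linear recurrence with characteristic polynomial $(X-1)^{d+1}(X-a)^{d+1}$. They are therefore linearly independent on any $2d+2$ consecutive integers. This proves the claim.

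Define $\nu(\pm1,y)=\nu_\pm(y)$, which has total mass zero. Let $f$ have degree less than $d$. For a leaf $j$ and a fixed value $x_0=\pm1$, the function $\mathcal T_jf$ has degree at most $d$ in $y$ and has mean zero under $p_\pm$. Hence $\nu(\mathcal T_jf)=0$. For the center, (8) gives
$$\nu(\mathcal T_0f)=(\nu_+-r\nu_-)\big(f(-1,\cdot)\big)+(\nu_--r^{-1}\nu_+)\big(f(+1,\cdot)\big)=0.$$
For a small fixed $\eta>0$, $q^\star=p+\eta\nu$ is a strictly positive distribution. It satisfies all Stein identities of degree less than $d$, and $q^\star(x_0=1)=\frac12+\eta$.

**Many stars.** Take $n/(m+1)$ disjoint stars, and let $q$ be the product of copies of $q^\star$. Its average marginal error is at least $\varepsilon=\eta/(m+1)$.

Write $\chi_S(x)=\prod_{j\in S}x_j$. A normalized kernel that depends only on the Hamming distance has the form $\sum_Sw_{|S|}\chi_S(x)\chi_S(y)$, with $w_\ell\ge0$ and $\sum_\ell\binom n\ell w_\ell\le1$. The $i$-th supremum in Definition 2.2 is therefore at most the maximum over $\ell$ of the average of $(\mathbb E_q\mathcal T_i\chi_S)^2$ over sets $S$ of size $\ell$.

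The expectation $\mathbb E_q\mathcal T_i\chi_S$ factorizes over the stars. It vanishes unless $S$ contains at least $d$ vertices of the star of $i$, and this event has probability at most $2^{m+1}(\ell/n)^d$. Since $q^\star$ is strictly positive, every other star that meets $S$ contributes a factor of absolute value at most some $\varrho\in(0,1)$. There are at least $\ell/(m+1)-1$ such stars. Thus
$$\mathbb D_\kappa(q)^2\le\max_\ell B^22^{m+1}(\ell/n)^d\varrho^{2\ell/(m+1)-2}\le Cn^{-d}.\qquad∎$$

### Proof of Proposition 4.2

For $t>0$ the distribution $q_t$ is strictly positive, and
$$I'(t)=\sum_i\Big\langle q_tP_i-q_t,\log\frac{q_t}p\Big\rangle\le\sum_i\big[\mathrm{KL}(q_tP_i\|p)-\mathrm{KL}(q_t\|p)\big]=-\sum_i\mathrm{KL}(q_t\|q_tP_i).$$
The inequality uses $\mathrm{KL}(q_tP_i\|q_t)\ge0$, and the last equality is the chain rule. Pinsker's inequality gives the first claim.

Since $\mathbb E_{q_tP_i}\mathcal T_ig=0$, every $g$ with $|g|\le1$ satisfies $|\mathbb E_{q_t}\mathcal T_ig|\le2B\,\mathrm{TV}(q_t,q_tP_i)$. Hence $\mathbb D_\infty(q_t)^2\le-2B^2I'(t)/n$.

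The exponent in Definition 2.1 has absolute value at most $3nW/2$. Therefore $I(0)\le\log(1/\min_xp(x))\le n(\log Q+3W)$. Integrating over $[0,T]$ and using the convexity of $\mathbb D_\infty^2$ gives the second claim. ∎

### Proof of Proposition 4.3

**Step 1: a Gibbs update reads a random list.** We implement $P_i$ by rejection sampling. In each round, draw a uniform $a\in\mathbb Z_Q$, a Poisson list $\Lambda$ at $i$, and a uniform $U\in[0,1]$. Accept $a$ if
$$U\le e^{\theta_i(a)-W}\prod_{j\in\Lambda}\Big(\frac12+\frac{\theta_{ij}(a,x_j)}{4WA_{ij}}\Big).$$
By (5), the acceptance probability is proportional to $p(a\mid x_{-i})$.

A round with $\Lambda$ empty and $U\le e^{-2W}$ accepts for every $x$, and it occurs with probability $e^{-6W}$. Generate rounds up to the first such round, and concatenate their lists into $\Lambda'$. Let $\Phi(x)$ replace $x_i$ by the first value accepted for $x$. Then:

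- $P_iF=\mathbb E[F\circ\Phi]$ for every function $F$.
- The new value of $x_i$ depends only on $x_{\Lambda'}$.
- The law of $|\Lambda'|$ depends only on $W$, and its mean $\mu$ is finite.
- Given $|\Lambda'|$, the entries of $\Lambda'$ are independent draws from row $i$ of $A$.

**Step 2: one update is bounded by a residual.** Let $F$ be a function of $x_S$ with $|F|\le1$, and let $i\in S$. Fix $x_{-i}$, write $\pi(b)=p(b\mid x_{-i})$, and view functions as functions of $x_i=b\in\{0,\dots,Q-1\}$. Set
$$g(b)=\sum_{c=0}^b\frac{\pi(c)}{\pi(b+1)}\big(F(c)-P_iF\big),$$
where $b+1$ is taken modulo $Q$. Then $g(Q-1)=0$, and
$$\pi(b)\,\mathcal T_ig(b)=\pi(b)g(b-1)-\pi(b+1)g(b)=\pi(b)\big(P_iF-F(b)\big).$$
So $\mathcal T_ig=(P_i-I)F$.

Represent the ratios $\pi(c)/\pi(b+1)$ by (5), using one Poisson list $\Lambda$. Independently, represent $P_iF$ by Step 1. This writes $g$ as an average of functions of $x_{S\cup\Lambda\cup\Lambda'}$ that are bounded by $2Qe^{4W}$. Therefore
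$$|\mathbb E_q(P_i-I)F|\le2Qe^{4W}\,\mathbb E\,R(i,S\cup\Lambda\cup\Lambda').\tag{9}$$

**Step 3: the dual process.** Draw the random labelled tree $(\tau_0,\sigma_0)$. Choose a function $F_0$ of $x_{S(\sigma_0)}$ with $|F_0|\le1$ such that $\mathbb E_{q_t}F_0-\mathbb E_qF_0$ is twice the total variation distance between the two marginals.

Give every vertex, including those added later, an independent rate-one clock. When a vertex $a$ rings, draw $(\Lambda',\Phi)$ for its label, and attach the entries of $\Lambda'$ as new children of $a$. If $a$ is the oldest vertex with that label, with ties broken in a fixed order, also replace the current function $F$ by $F\circ\Phi$. Denote the state at time $u$ by $(\tau_u,\sigma_u,F_u)$.

The unlabelled tree evolves as a branching process whose law depends only on $W$, and $\mathbb E|\tau_u|=2e^{\mu u}<\infty$. Conditionally on the unlabelled process, $\sigma_u$ has law (1). The function $F_u$ depends only on $x_{S(\sigma_u)}$, and $|F_u|\le1$.

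Each distinct label updates $F_u$ at rate one, and $P_iF_u=F_u$ for all other sites $i$. Conditionally on the initial state, it follows that $\frac d{du}\mathbb EF_u=L\,\mathbb EF_u$. Hence $\mathbb EF_u=e^{uL}F_0$, and
$$\mathbb E_{q_t}F_0-\mathbb E_qF_0=\int_0^t\mathbb E\sum_{i\in S(\sigma_u)}\mathbb E_q(P_i-I)F_u\,du.$$

**Step 4: summation.** Average over the initial labelled tree and apply (9). Bound the sum over labels by the sum over vertices. For each vertex, regard the two lists in (9) as additional children, and condition on the resulting unlabelled tree. Lemma 3.2 and the bound $R\le B$ give
$$\mathrm{dist}(q_t,q)\le Qe^{4W}\int_0^T\mathbb E\Big[|\tau_u|\min\big\{B,\ C_0^{|\tau_u|+|\Lambda|+|\Lambda'|}\,\mathbb D(q)\big\}\Big]du.$$
Call the right-hand side $\omega_T(\mathbb D(q))$. The function $\omega_T$ is nondecreasing and depends only on $T,Q,W$. By dominated convergence, it tends to zero at zero. ∎

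### Proof of Theorem 4.5

**Step 1: the recursion.** A *node* is a triple $(U,\varphi,v)$ with $v\notin U$ and
$$\varphi(x)=\mathbf 1[x_U=u]\exp\Big(\sum_lb_lx_l\Big).$$
Define
$$g=\varphi\cdot\mathbf 1[x_v=-1],\qquad\varphi_j=g\cdot\exp\Big(2\sum_{l<j}J_{vl}x_l\Big).$$
The children of the node are the triples $(U\cup\{v\},\varphi_j,j)$ with $j\notin U\cup\{v\}$ and $J_{vj}\ne0$.

We start from a root with $b=0$. Its descendants correspond to self-avoiding walks from $v$ that avoid $U$. Since the vertices of such a walk are distinct, every node satisfies $|b_l|\le2\sum_w|J_{wl}|\le2W$.

For $\mu\in\{p,q\}$ with $\mathbb E_\mu\varphi>0$, let $H_\mu\in[-\infty,\infty]$ be half the log-odds of $x_v=1$ under the distribution proportional to $\mu\varphi$. The Stein operator gives
$$\mathbb E_\mu\mathcal T_vg=e^{-2b_v}\,\mathbb E_\mu\big[\varphi\mathbf 1[x_v=1]\big]-e^{2h_v}\,\mathbb E_\mu\Big[g\exp\Big(2\sum_lJ_{vl}x_l\Big)\Big].\tag{10}$$
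This quantity is zero for $\mu=p$. Denote its value for $\mu=q$ by $\rho$.

If $\mathbb E_\mu g>0$, dividing (10) by it and telescoping yields
$$e^{2H_\mu-2b_v}=Y_\mu+\frac{\mathbb E_\mu\mathcal T_vg}{\mathbb E_\mu g},\qquad Y_\mu=e^{2h_v}\prod_{j=1}^n\frac{\mathbb E_\mu[\varphi_je^{2J_{vj}x_j}]}{\mathbb E_\mu\varphi_j}\in[e^{-4W},e^{4W}].\tag{11}$$
If $j$ does not index a child, its factor is a constant that is the same for $p$ and $q$. For a child $j$ with half log-odds $H^j_\mu$, the factor is $\exp(2F_{J_{vj}}(H_\mu^j))$, where
$$F_J(H)=\frac12\log\frac{\cosh(H+2J)}{\cosh H}=\operatorname{artanh}\big(\tanh J\,\tanh(H+J)\big).$$
We have $|F_J'|\le\tanh|J|$ and $|F_J|\le|J|$. Also $|J|\le2W\tanh|J|$ whenever $|J|\le W$. Therefore
$$|F_J(H)-F_J(H')|\le\tanh|J|\cdot\min\{4W,|H-H'|\}.\tag{12}$$

**Step 2: stability of one step.** Let $0<\eta\le e^{-12W}/8$, and put $c=e^{-10W}/4$ and $C_2=4e^{12W}$. Call $z=\mathbb E_q\varphi$ the *mass* of the node. Suppose that $z>0$ and $|\rho|\le\eta z$. By (10),
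$$z\le(1+e^{8W})\,\mathbb E_qg+e^{4W}\eta z.$$
Hence $\mathbb E_qg\ge e^{-8W}z/4$. Since $\varphi_j\ge e^{-2W}g$, every child has mass at least $cz$.

Moreover, $|\rho|/(Y_q\,\mathbb E_qg)\le C_2\eta\le1/2$. Taking logarithms in (11) gives
$$|H_q-H_p|\le\sum_{j\text{ child}}\big|F_{J_{vj}}(H_q^j)-F_{J_{vj}}(H_p^j)\big|+C_2\eta.\tag{13}$$

**Step 3: unrolling.** Fix a depth $K$, and suppose that the root has mass at least $\eta$. Call a node *bad* if $|\rho|>\eta^2c^K$. By induction, a node of depth at most $K$ with no bad proper ancestor has mass at least $\eta c^K$. If such a node is not itself bad, Step 2 applies to it.

Apply (12) and (13) repeatedly, stopping at bad nodes and at depth $K$. At a stopping node, use the bound $4W$. The indicator that the node of a walk $\gamma$ is bad is at most $|\rho_\gamma|/(\eta^2c^K)$. At the root we obtain
$$\min\{4W,|H_q-H_p|\}\le4W\sum_{|\gamma|=K}t_\gamma+C_2\eta\sum_{|\gamma|<K}t_\gamma+\frac{4W}{\eta^2c^K}\sum_{|\gamma|<K}t_\gamma|\rho_\gamma|.\tag{14}$$
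The left-hand side is at least $|q(x_v=1\mid x_U=u)-p(x_v=1\mid x_U=u)|$.

**Step 4: averaging.** Fix a tree $\tau$ with vertices $a_1,\dots,a_m$, and a labelling $\sigma$. Let $v_l=\sigma(a_l)$ and $U_l=\{v_1,\dots,v_{l-1}\}$. Replacing one conditional distribution at a time gives
$$\mathrm{TV}(q_{S(\sigma)},p_{S(\sigma)})\le\sum_{l:\,v_l\notin U_l}\ \sum_uq(x_{U_l}=u)\,\big|q(x_{v_l}=1\mid u)-p(x_{v_l}=1\mid u)\big|.\tag{15}$$
For each $l$, the assignments $u$ of mass less than $\eta$ contribute at most $2^m\eta$. For the other assignments, use (14) with root $(U_l,\mathbf 1[x_{U_l}=u],v_l)$.

Now average over $\sigma$. The label $v_l$ is uniform. By (7), the first two sums in (14), extended to all self-avoiding walks from $v_l$, average to at most $\Gamma(1-\delta)^K$ and $\Gamma/\delta$.

For the third sum, consider a walk $\gamma$ of length $d$, and attach it to $\tau$ at $a_l$ as a labelled path. For every $u$, the test function $g$ of its node is simple for this enlarged labelled tree. Also, $t_\gamma$ is at most $W^d$ times the product of the entries of $A$ along $\gamma$. Lemma 3.3, applied at the end of the path, gives
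$$\mathbb E_\sigma\sum_{|\gamma|=d}t_\gamma\max_u|\rho_\gamma|\le W^dC_1^{m+d}\,\mathbb D.\tag{16}$$
Altogether,
$$\mathrm{err}_\tau(q)\le m\Big[2^m\eta+4W\Gamma(1-\delta)^K+\frac{C_2\Gamma\eta}\delta+\frac{4KW^{K+1}C_1^{m+K}}{\eta^2c^K}\,\mathbb D\Big].$$

Take $\eta=4^{-K}$, which is admissible once $K$ exceeds a constant depending on $W$. Use the last bound for $m\le K$, and use (2) for larger trees. Since $Q=2$, both $\log C_1$ and $\log(1/c)$ are $O(W)$. Thus there is a universal $C_3\ge1$ such that
$$\mathrm{err}(q)\le C\big(e^{-\delta K/9}+e^{C_3WK}\,\mathbb D\big),$$
where $C$ depends only on $W,\Gamma,\delta$. After enlarging $C$, this holds for all $K\ge0$.

If $\mathbb D=0$, let $K\to\infty$. If $\mathbb D\ge1$, the theorem is trivial. Otherwise take $K=\lfloor\log(1/\mathbb D)/(2C_3W)\rfloor$. This proves the theorem with $\alpha=\delta/(18C_3W)$. ∎

### Proof of Corollary 4.6

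**The case $\lambda<1$.** At most $2(\Delta-1)^K$ self-avoiding walks of length $K$ in the graph start at any vertex. So (7) holds with $\Gamma=2$ and $\delta=1-\lambda$.

**The case $\lambda=1$.** We use the recursion from the previous proof. The function $|F_J'|$ is symmetric about $-J$ and decreases away from that point. Hence, for $|J|\le\beta$,
$$|F_J(H)-F_J(H')|\le\psi(|H-H'|),\qquad\psi(y)=2\operatorname{artanh}\big(\tanh\beta\,\tanh(y/2)\big).$$
The map $(\Delta-1)\psi$ is bounded, increasing and strictly concave. It vanishes at zero and has slope one there. Its iterates started from $\infty$ therefore tend to zero.

Fix $\tau$, $K$ and $\eta$. Every walk of length $d$ in the graph has $A$-weight $\Delta^{-d}$. Apply Lemma 3.3 as in (16), followed by Markov's inequality. The probability over $\sigma$ that any root arising in (15) has a bad node of depth less than $K$ is then $O(\mathbb D)$, with a constant independent of $n$.

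Suppose that there is no such bad node, and consider a root of mass at least $\eta$. Let $e_d$ be the largest value of $|H_q-H_p|$ at depth $d$. Every node other than the root has at most $\Delta-1$ children. So (13) gives
$$e_d\le(\Delta-1)\psi(e_{d+1})+C_2\eta\quad(1\le d<K),\qquad e_0\le\Delta\psi(e_1)+C_2\eta,$$
starting from $e_K\le\infty$.

Insert this bound in (15). Let $\mathbb D\to0$, then $\eta\to0$, and then $K\to\infty$. It follows that $\mathrm{err}_\tau\to0$ as $\mathbb D\to0$, uniformly over the family. By (2), the same holds for $\mathrm{err}$.

**The case $\lambda>1$.** We show that statement 4 of Theorem 4.1 fails. Fix $T$ and $\ell\ge1$. Regular graphs of arbitrarily large girth exist, so we may take a $\Delta$-regular graph of girth greater than $2\ell+1$. Give it couplings $+\beta$ and zero fields. Then $\mathbb E_px_v=0$ for every $v$. Start the sampler from the all-plus state.

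Fix a vertex $v$. Using the same clocks and random numbers, couple this sampler to the one in which all vertices at distance $\ell$ from $v$ are frozen to $+1$. A disagreement reaches $v$ by time $T$ only if $\ell$ clocks ring in order along some path. This has probability at most $(\Delta T)^\ell/\ell!$.

The frozen sampler is monotone and starts from its largest state. At all times, it therefore dominates the Gibbs measure on the depth-$\ell$ tree with plus boundary.

The tree recursion $y\mapsto(\Delta-1)\operatorname{artanh}(\tanh\beta\,\tanh y)$ is increasing and bounded, with slope $\lambda>1$ at zero. It has a fixed point $y^*>0$, and its iterates from $\infty$ stay above $y^*$. The root magnetization under the plus boundary is thus at least $\tanh y^*$, for every $\ell$. Consequently,
$$\mathrm{err}(\bar q_T)\ge\tfrac12\tanh y^*-(\Delta T)^\ell/\ell!.$$
Letting $\ell\to\infty$ shows that, for every $T$, the supremum of $\mathrm{err}(\bar q_T)$ over the family is at least $\frac12\tanh y^*$. By Theorem 4.1, no normalized kernels control the family. ∎
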